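# Near-Optimal Regret without Context Replay Takes Θ((log log T)²) Strict Batches in Oracle-Efficient Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual linear bandits whose i.i.d. action sets are accessible only through a linear optimization oracle. The algorithm of Hanna, Yang and Fragouli has regret $\tilde O(d^{3/2}\sqrt T)$ with $O(\log\log T)$ batches. Its policy is frozen during each batch and is computed by *replay*, that is, by querying the action sets of past rounds. We show that an algorithm with frozen policies, polynomially many oracle calls and no replay cannot reach regret $\tilde O(d\sqrt T)$ in $O(\log\log T)$ batches. For horizons $T\ge d^3$ that are polynomial in $d$, the number of batches it needs for this expected regret is
$$\left(\tfrac12+o(1)\right)(\log_2\log_2T)^2 .$$
We prove both the lower bound and a matching upper bound. Allowing replay, or allowing the policy to adapt to contexts within a batch, restores $O(\log\log T)$.

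## 1 Introduction

A contextual linear bandit presents a learner with a random action set $\mathcal A_t\subseteq\mathbb R^d$ in each of $T$ rounds. The mean reward of an action is an unknown linear function of it, and the minimax regret is $\tilde\Theta(d\sqrt T)$. When the sets are too large to list, the learner reaches them through an oracle that maximizes linear functions. Hanna, Yang and Fragouli [1] gave an efficient algorithm in this model with regret $\tilde O(d^{3/2}\sqrt T)$ and $O(\log\log T)$ batches.

**Strict Batches.** If the users in a batch are served simultaneously, the decision for one cannot depend on the contexts of the others. Following [2], we call such a learner *strictly batched*. The formal model of [1] is more permissive, but its contextual algorithm is strictly batched.

**Context Replay.** To design a batch, Algorithm 4 of [1] repeatedly calls the oracles of all the action sets of the preceding batch. Its stated space bound does not charge for keeping those sets available. An action set may, however, reside on a user's device or expire with the session. We ask whether the regret of [1] can be improved to the minimax rate when each oracle is available only during its own round.

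**Our Contributions.** We determine how many batches this takes for strictly batched learners.

- **Lower bound.** Suppose $d$ is large in terms of $L$, $T\ge d^3$, and the total number of calls is at most $\exp(d^{1/3})$. With $L(L+1)/2$ batches, the regret exceeds $d\sqrt T$ by a factor $d^{2^{-L-2}}$, up to logarithms (Theorem 1). The learner may have unlimited memory and computation, and its calls within a round may be adaptive.
- **Upper bound.** With $L^2/2+O(L\log L)$ batches and at most $T$ calls per round, the excess factor in expected regret is at most $C^L\sqrt{\log T}\,T^{2^{1-L}}$ (Theorem 2).
- **Both restrictions matter.** Dropping either strictness or the ban on replay gives expected regret $\tilde O(d\sqrt T)$ in $O(\log\log T)$ batches (Theorem 3).

For polynomial horizons, the first two results fix the batch complexity, including its leading constant (Corollary 1).

**Related Work.** Multi-armed bandits already require $\Omega(\log\log T)$ batches [3]. For i.i.d. contexts with explicitly given action sets, this order suffices [4, 5, 6], and $M$ batches give regret of order $T^{1/2+2^{-\Theta(M)}}$ in the horizon [5]. Our bounds replace $2^{-\Theta(M)}$ with $2^{-(1+o(1))\sqrt{2M}}$. Limited memory is known to increase batch complexity [7], but our learner may remember everything it has seen.

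**Oracle lower bounds.** We use the method of randomly rotated pieces that become visible one at a time, due to Nemirovski [8] (see also [9]). We also use the fact that a ball can conceal a longer direction from an oracle [10]. Those arguments restrict the number or the adaptivity of the queries. Here many adaptive queries are allowed in every round, so each step must instead require information from two different contexts.

**Randomized exploration.** Gopalan [11] obtains $O(d\sqrt T)$ regret on a fixed action set by Gaussian sampling around a frozen center, with the covariance updated every round. We use that sampling step, as well as the convex comparison and reflection arguments of [11]. Planning exploration on stored contexts is an idea of Zanette et al. [12]. Theorem 3 is a short adaptation of these two works. Table 1 in App. A compares the results.

## 2 Model and Notation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $P_Z$ for the orthogonal projection onto a subspace $Z$. Logarithms are natural unless a base is shown, and $C$ denotes a sufficiently large universal constant.

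**Contextual Linear Bandits.** In round $t$, a compact set $\mathcal A_t$ is drawn from an unknown distribution $\mathcal D$, independently of the past. The learner plays $a_t\in\mathcal A_t$ and earns $r_t=\langle a_t,\theta_\star\rangle+\eta_t$. The noise has mean zero given everything up to and including the choice of $a_t$. The regret is
$$R_T=\sum_{t\le T}\max_{a\in\mathcal A_t}\langle a-a_t,\theta_\star\rangle .$$

**Assumption 1.** *(Boundedness, as in [1].)* The parameter $\theta_\star$ and all actions have norm at most 1, and $|r_t|\le1$.

**Assumption 2.** *(Oracle access.)* The learner sees $\mathcal A_t$ only through a measurable oracle $\mathcal O(\mathcal A_t;q)\in\arg\max_{a\in\mathcal A_t}\langle a,q\rangle$, whose tie-breaking is part of the instance. The action $a_t$ is one of the answers received for $\mathcal A_t$.

**Definition 1.** Partition the rounds in advance into $M$ consecutive batches. A learner is **strictly batched without replay** if, in round $t$, it makes at most $Q$ calls, all to $\mathcal O(\mathcal A_t;\cdot)$, and it makes no other calls. Each query, and the choice of the answer to play, is a measurable function of:

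- the index $t$ and the learner's random seed;
- all queries, answers, actions and rewards of earlier batches;
- the answers already received in round $t$.

A strictly batched learner **with replay** may also query past action sets between batches.

## 3 Lower Bound for Learners without Replay

### 3.1 Main Result

The following theorem is proved in App. B–D. Section 3.2 describes the instance and Section 3.3 outlines the proof.

**Theorem 1.** *Let $L\ge1$ be an integer, $d\ge C^{L2^L}$, $T\ge d^3$ and $TQ\le\exp(d^{1/3})$. For every strictly batched learner without replay that uses $M\le L(L+1)/2$ batches, there is an instance satisfying Assumptions 1 and 2 on which*
$$R_T\ \ge\ C^{-L}\,d^{\,1+2^{-L-2}}\sqrt{T/\log T}$$
*with probability at least $1/2$.*

Combining it with the algorithm of Section 4 gives the batch complexity.

**Corollary 1.** *Fix $c\ge3$, and let $d\to\infty$ with $d^3\le T\le d^c$. Consider strictly batched learners without replay, with $Q\le T^c$.*

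1. *Expected regret at most $d\sqrt T(\log T)^c$ on all instances requires $(\frac12-o(1))(\log_2\log_2T)^2$ batches.*
2. *If $c$ exceeds a universal constant, then $(\frac12+o(1))(\log_2\log_2T)^2$ batches suffice for this guarantee.*
3. *With at most $c\log\log T$ batches, the worst-case expected regret is at least $d\sqrt T\exp\big((\log d)^{1-o(1)}\big)$.*

### 3.2 Hard Instance Description

**Intuition.** Let $E$ be a large subspace, orthogonal to $\theta_\star$ and shared by many contexts. Each context adds a small subspace $X$ of its own. The oracle shows what appears to be a ball in $E\oplus X$, behind which lie longer actions in $X$. One context reveals only the sum $E\oplus X$. Two contexts reveal $E$, but comparing them costs a batch.

We repeat this construction inside $X$. To keep the rewards uninformative, the relative dimension of $X$ must be squared at every step, so one chain has only $O(\log\log d)$ steps.

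At the end of a chain we therefore start another, in fresh coordinates and at a smaller reward scale. The actions that conceal the new chain are informative about it, but they carry the larger gap of the old chain and cannot be played often. Successive chains have lengths $1,2,\dots,L$.

**Parameters.** Let $D$ be the largest power of two with $LD\le d$. Let $\kappa$ be the largest power of two with $\kappa^{2^L}\le\sqrt D$. Put
$$B=8^L,\qquad \sigma=\frac1{4\sqrt{\log T}},\qquad R=\frac{\sigma D\sqrt{\kappa T/2}}{B^3},\qquad \gamma=\frac{2R}{\kappa T},$$
$$\kappa_\ell=\kappa^{2^{L-\ell}},\qquad g_\ell=\kappa_\ell\gamma\qquad(\ell=1,\dots,L).$$
These definitions and the assumption on $d$ give
$$R\gamma=\frac{\sigma^2D^2}{B^6},\qquad \frac{g_\ell^2}{g_{\ell-1}}=\gamma,\qquad \kappa\ge2(8+L)B,\qquad \frac{\sqrt D}{2^L}\ge d^{2/5}. \tag{1}$$

**Trees of subspaces.** We use $L$ orthogonal blocks of dimension $D$ in $\mathbb R^d$. Block $\ell$ carries a tree of depth $\ell$. Suppressing the index $\ell$, define
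$$N_j=\kappa_\ell^{2^j-1},\qquad n_j=N_j/N_{j-1},\qquad d_j=D/(2^jN_j).$$
There are $N_j$ nodes of depth $j$, and each node of depth $j-1$ has $n_j$ children. Note that
$$N_j=\kappa_\ell N_{j-1}^2,\qquad n_j\ge\kappa,\qquad \kappa_\ell N_\ell\le\sqrt D,\qquad d_j\ge d^{2/5}.\tag{2}$$

A node $v$ of depth $j$ has a space $X_v$ of dimension $d_j$, and the root has the whole block. Each internal node splits orthogonally as
$$X_v=E_v\oplus\bigoplus_{c\text{ child of }v}X_c,\qquad \dim E_v=\tfrac12\dim X_v .$$
For a child $c$ of $v$, let $S_c=E_v\oplus X_c$. Each leaf $c$ has a unit vector $e_c\in X_c$. We obtain all these objects by applying a Haar orthogonal matrix to one fixed such configuration, independently in each block. We abbreviate $P_{X_v}$ to $P_v$.

The component of the parameter $\theta$ in block $\ell$ is $N_\ell^{-1/2}\sum_{c\text{ leaf}}e_c$. Thus $\theta\perp E_v$ for every internal node, and $\|P_v\theta\|^2=1/N_j$ at depth $j$.

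**Action sets.** In block $\ell$, set $\rho_j=8^{\ell+1-j}g_\ell\sqrt{N_{j-1}}$ for $1\le j\le\ell+1$. For a subspace $Z$, let $K_j(Z)$ consist of the $x\in Z$ with $\|x\|\le\rho_j$ and
$$\|P_ux\|\le8^{\,i-j+1}\rho_j\sqrt{N_{j-1}/N_i}\quad\text{for every node $u$ of depth }i\ge j.\tag{3}$$
These constraints stop the learner from concentrating its measurements on one subtree.

A context consists of an independent uniform root-to-leaf path $c_0,\dots,c_\ell$ in each tree. In block $\ell$ define
$$\mathcal K_{\ell,j}=K_j(S_{c_j})\quad(1\le j\le\ell),\qquad \mathcal C_\ell=K_1(X_{c_0}),\qquad a^\star_\ell=\rho_{\ell+1}e_{c_\ell}.$$
The action set is the union of the point $a^\star=(a_1^\star,\dots,a_L^\star)$ and the $L(L+1)/2$ *pieces*
$$\mathcal P_{\ell,j}=\{a_1^\star\}\times\dots\times\{a^\star_{\ell-1}\}\times\mathcal K_{\ell,j}\times\mathcal C_{\ell+1}\times\dots\times\mathcal C_L .$$
Order the pieces lexicographically, with $\{a^\star\}$ last. The oracle selects the first one of maximum value and returns its maximizer. For a compact convex set, "the maximizer" always means the one of least norm.

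The noise is $\eta_t=\sigma z_t\mathbf 1(|\sigma z_t|\le1/2)$, where the $z_t$ are independent standard normals.

### 3.3 Proof Outline for Theorem 1

We first record the sizes and gaps of the actions.

**Lemma 1.** *Every action in $\mathcal P_{\ell,j}$ has gap at least $g_\ell/2$. Multiplying all actions by $\sqrt L$ and taking $\theta_\star=\theta/\sqrt L$ gives an instance satisfying Assumption 1.*

This rescaling changes no reward, so we work with the unscaled instance.

Label the batches by the pairs $(\ell,m)$, $1\le m\le\ell\le L$, in lexicographic order. The *relaxed oracle* of batch $(\ell,m)$ keeps only the pieces up to $\mathcal P_{\ell,m}$. In those pieces it drops the constraints (3) at depths $i\ge m$ in block $\ell$, and at all depths in later blocks. The *ideal run* is the learner's interaction with the relaxed oracles, with noise $\sigma z_t$.

**Definition 2.** A vector $y$ in a block is **$m$-flat** if
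$$\|P_uy\|\le8\sqrt{N_{m-1}/N_i}\;\|P_vy\|$$
for every node $v$ of depth $m-1$ and every descendant $u$ of $v$ of depth $i\ge m$. A call in batch $(\ell,m)$ is **good** if the maximizers of the relaxed factors in block $\ell$ are $m$-flat, and those in later blocks are $1$-flat.

**Lemma 2.** *On a good call, the true and relaxed oracles return the same action, and it lies in one of the pieces up to $\mathcal P_{\ell,m}$.*

Call the contexts *balanced* if, for each $\ell$ and $j$, every depth-$j$ node of tree $\ell$ is visited at most $4R/(g_\ell N_j)$ times in the first $\lfloor2R/g_\ell\rfloor$ rounds.

**Lemma 3.** *Suppose the contexts are balanced. Suppose also that the actions played before batch $(\ell,m)$ lie in pieces preceding $\mathcal P_{\ell,m}$ and have total regret less than $R$. Then every node $v$ of depth $m-1$ in tree $\ell$ satisfies*
$$\sum_{t\text{ before batch }(\ell,m)}\|P_va_t\|^2\le\frac{\sigma^2D^2}{4^LN_{m-1}}.\tag{4}$$

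**Lemma 4.** *Fix a round of batch $(\ell,m)$ and the index of a call in it. In the ideal run, the probability that (4) holds for all such $v$ and the call is not good is at most $Cd^2\exp(-d^{2/5}/2)$.*

So small regret limits the information in the rewards, limited information makes all calls good, and good calls never return $a^\star$.

## 4 Algorithm without Replay

Our algorithm simulates, inside one round, the exploration it would perform if the current action set stayed fixed. A *rehearsal* on $\mathcal A$, with center $\theta$, scale $\beta$ and initial matrix $W_0=V$, is the sequence
$$b_i=\mathcal O\big(\mathcal A;\theta+\beta W_{i-1}^{-1/2}z_i\big),\qquad W_i=W_{i-1}+b_ib_i^\top,$$
where the $z_i\sim N(0,I)$ are independent. It uses no rewards. Set
$$s_\ell=T^{1-2^{-\ell}(1+\ell/L)},\qquad p_\ell=T^{-2^{-\ell}/L},\qquad\text{so that}\quad s_{\ell+1}^2=Tp_\ell s_\ell.\tag{5}$$

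---
**Algorithm 1** Batched rehearsal (stop when $T$ rounds have been played)

1. Set $\theta_1=0$.
2. For each phase $\ell=1,\dots,L$:
   - Set $V=I$, $N=\lceil s_\ell\rceil$, $J=\ell+\lceil\log_2L\rceil+1$ and $\beta=22s_{\ell+1}/s_\ell$.
   - For $j=1,\dots,J$, run one batch of $N$ rounds with $\omega_j=\lceil Np_\ell^{2^{j-1}}\rceil$ and $\beta_j=3^{J-j}\beta$:
     - In round $t$, draw $n$ uniformly from $\{1,\dots,\omega_j\}$. Rehearse $n$ steps on $\mathcal A_t$ from $V$, with center $\theta_\ell$ and scale $\beta_j$. Play $b_n$.
     - When the batch ends, add its sum $\sum_ta_ta_t^\top$ to $V$.
   - Set $\theta_{\ell+1}=V^{-1}\sum_{t\text{ in the phase}}r_ta_t$.
3. In one last batch, play $\mathcal O(\mathcal A_t;\theta_{L+1})$.
---

**Theorem 2.** *Under Assumptions 1 and 2, for all $d,L\ge1$ and $T\ge4$, Algorithm 1 is strictly batched without replay. It uses at most $L(L+1)/2+L(\log_2L+3)$ batches and at most $T$ calls per round, and it stores $O(d^2)$ numbers. Its regret satisfies*
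$$\mathbb ER_T\le C^L\,d\sqrt{T\log T}\;T^{2^{1-L}}.$$

The proof rests on one lemma. Write $h_{\mathcal A}(q)=\max_{a\in\mathcal A}\langle a,q\rangle$. For a fixed center $\theta$, define the estimated gap and the width by
$$\hat\Delta(a)=h_{\mathcal A}(\theta)-\langle a,\theta\rangle,\qquad F_{\mathcal A}(\Sigma)=\mathbb E_{\xi\sim N(0,\Sigma)}h_{\mathcal A}(\theta+\xi)-h_{\mathcal A}(\theta).$$
By Jensen's inequality, $F_{\mathcal A}$ is nonnegative and nondecreasing in $\Sigma$. Let $F=\mathbb E_{\mathcal A\sim\mathcal D}F_{\mathcal A}$ and $\Lambda=\log(1+T)$. For a subspace $Z$ with basis matrix $Y$, put $V_Z^{-1}=Y(Y^\top VY)^{-1}Y^\top$, which is $0$ if $Z=\{0\}$.

**Lemma 5.** *For $V\succeq I$, $\omega\le T$ and any subspace $Z$ of codimension $k$, a rehearsal satisfies*
$$\frac1\omega\sum_{i=1}^\omega\mathbb E\big[2F_{\mathcal A}(\beta^2W_{i-1}^{-1})+\hat\Delta(b_i)\big]\le F_{\mathcal A}(4\beta^2V_Z^{-1})+3\beta k\sqrt{\Lambda/\omega}.\tag{6}$$
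*If each step uses a fresh set from $\mathcal D$, the same bound holds with $F$ in place of $F_{\mathcal A}$.*

A rehearsal therefore pays only for the $k$ directions that $V$ leaves unresolved, without having to know them. Pooling $N$ rehearsals of length $\omega$ leaves $O(d\omega/N)$ such directions in expectation. This lets us square $\omega/N$ after each batch, as the lower bound suggests.

**Theorem 3.** *Under Assumptions 1 and 2, for $T\ge4$, expected regret $O(d\sqrt T\log(dT)\log\log T)$ is achievable with $O(\log\log T)$ batches and at most two calls per context, by either of the following:*

*(a) a strictly batched learner with replay;*

*(b) a learner without replay whose queries may depend on earlier answers, but not rewards, of the current batch.*

Lemma 5 and Theorems 2 and 3 are proved in App. E–G.

## 5 Conclusion

For polynomial horizons $T\ge d^3$, strictly batched oracle-efficient learners without replay need $(\frac12+o(1))(\log_2\log_2T)^2$ batches for near-optimal expected regret. This limits a simultaneous improvement of the regret and the context storage of [1]. It does not show that the factor $d^{3/2}$ is necessary. We leave open the exact batch complexity when $\log\log T$ is much larger than $\log\log d$.

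## A Table: comparison with related work

| Result | Regret | Oracle-efficient | Strict | Keeps past sets | Batches |
|---|---|---|---|---|---|
| [6] | $\tilde O(d\sqrt T)$ | no | yes | yes | $O(\log\log T)$ |
| [1] | $\tilde O(d^{3/2}\sqrt T)$ | yes | yes | yes | $O(\log\log T)$ |
| Theorem 3(a) | $\tilde O(d\sqrt T)$ | yes | yes | yes | $O(\log\log T)$ |
| Theorem 3(b) | $\tilde O(d\sqrt T)$ | yes | no | no | $O(\log\log T)$ |
| Corollary 1 | $\tilde O(d\sqrt T)$ | yes | yes | no | $(\frac12+o(1))(\log_2\log_2T)^2$, tight |

Table 1: The first two bounds hold with high probability and the others in expectation. Tightness is for $d^3\le T\le\mathrm{poly}(d)$.

## B Proofs of Lemmas 1–3: properties of the instance

We repeatedly use $\rho_j\le Bg_\ell\sqrt{N_{j-1}}$.

*Proof of Lemma 1.* We have $\langle a^\star_\ell,\theta\rangle=g_\ell$. For $x\in\mathcal K_{\ell,j}$, constraint (3) at $c_j$ gives
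$$\langle x,\theta\rangle\le\|P_{c_j}x\|/\sqrt{N_j}\le8Bg_\ell N_{j-1}/N_j\le8Bg_\ell/\kappa .$$
For $\ell'>\ell$, every point of $\mathcal C_{\ell'}$ has reward at most $Bg_{\ell'}\le Bg_\ell/\kappa$. Comparing with $a^\star$, the gap is at least $g_\ell-(8+L)Bg_\ell/\kappa\ge g_\ell/2$, by (1).

By (2) and $T\ge d^3$, every radius is at most $B\gamma\sqrt D\le D^{3/2}/(B^2\sqrt T)\le B^{-2}$. Hence $\|a\|\le\sqrt L/B^2$ for all actions, while $\|\theta\|=\sqrt L$. After rescaling, action norms and absolute mean rewards are at most $L/B^2\le1/2$. The noise is symmetric and bounded by $1/2$. ∎

*Proof of Lemma 2.* Let $y$ be the maximizer of a relaxed factor $K_j(\cdot)$ in block $\ell$, so $j\le m$. Every node $v$ of depth $m-1$ satisfies
$$\|P_vy\|\le8^{m-j}\rho_j\sqrt{N_{j-1}/N_{m-1}}.$$
This is a retained constraint if $j<m$, and it follows from $\|y\|\le\rho_j$ if $j=m$. Flatness then implies every dropped constraint. The same argument with $m=1$ applies in later blocks. So each retained piece has the same maximizer in its true and relaxed forms.

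It remains to show that neither a later piece nor $a^\star$ has a larger value than $\mathcal P_{\ell,m}$ at the query $q$. We compare block by block.

- In blocks before $\ell$, they coincide with $\mathcal P_{\ell,m}$.
- In block $\ell$, put $S=S_{c_m}$. The relaxed $\mathcal K_{\ell,m}$ is a ball in $S$. Its value is $\rho_m\|P_Sq\|$, and goodness implies that $P_Sq$ is $m$-flat. Any later action has its component in $X_{c_{j-1}}\subseteq S$, with norm at most $\rho_j$, for some $m<j\le\ell+1$. The value of that component is at most
$$8\rho_j\sqrt{N_{m-1}/N_{j-1}}\,\|P_Sq\|=8^{m+1-j}\rho_m\|P_Sq\|\le\rho_m\|P_Sq\|.$$
- In a block $\ell'>\ell$, the relaxed $\mathcal C_{\ell'}$ is the ball of radius $\rho_1$. It contains $\mathcal C_{\ell'}$ and $\mathcal K_{\ell',1}$. All other components are handled by the last display, with $m=1$ and $S$ the whole block.

Ties go to the earlier piece, so the answers agree. ∎

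*Proof of Lemma 3.* By Lemma 1, there are at most $2R/g_\ell$ earlier rounds.

At most $2R/g_{\ell-1}$ of them use a piece $\mathcal P_{\ell',j}$ with $\ell'<\ell$, and none do if $\ell=1$. Their block-$\ell$ components lie in $\mathcal C_\ell$, so each has $\|P_va_t\|^2\le B^4g_\ell^2/N_{m-1}$. By (1), together they contribute at most $2B^4R\gamma/N_{m-1}$.

Now take an action in $\mathcal P_{\ell,j}$ with $j<m$. It has $P_va_t=0$ unless its path visits the depth-$j$ ancestor of $v$, which may be $v$ itself. In that case (3) gives $\|P_va_t\|^2\le B^4g_\ell^2N_{j-1}^2/N_{m-1}$. By balance and (2), these actions contribute at most
$$\frac{4R}{g_\ell N_j}\cdot\frac{B^4g_\ell^2N_{j-1}^2}{N_{m-1}}=\frac{4B^4R\gamma}{N_{m-1}}.$$
The total is at most $4LB^4R\gamma/N_{m-1}=4L\sigma^2D^2/(B^2N_{m-1})$. Since $4L\cdot4^L\le B^2$, this proves (4). ∎

## C Proof of Lemma 4: the hidden subspaces stay hidden

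We use two known facts.

**Random projections** [13, Lemma 2.2]. If $x$ is uniform on the unit sphere of $\mathbb R^n$ and $\Pi$ is an orthogonal projection of rank at most $k$, then $\mathbb P(\|\Pi x\|^2>4k/n)\le e^{-k/2}$.

**Self-normalized sums** [14, Theorem 1]. Let $v_t$ be predictable, let $\epsilon_t$ be conditionally standard normal, and put $\Gamma=I+\sum_tv_tv_t^\top$ and $\mu=\sum_tv_t\epsilon_t$. With probability at least $1-e^{-\tau}$, we have $\mu^\top\Gamma^{-1}\mu\le\log\det\Gamma+2\tau$.

**Lemma 6.** *Let $\xi$ be uniform on the unit sphere of $\mathbb R^s$, and let $1\le\tau\le s$. A procedure adaptively chooses finitely many vectors $b_t$, observes $\langle b_t,\xi\rangle$ plus independent standard normal noise, and outputs $y$. Then*
$$\mathbb P\Big(\sum_t\|b_t\|^2\le\tau s\ \text{ and }\ |\langle y,\xi\rangle|>4\sqrt{\tau/s}\,\|y\|\Big)\le Cse^{-\tau/2}.$$

*Proof.* We may assume that the budget always holds, by setting $b_t=0$ from the first step that would violate it. Let $\mathcal E$ be the event in the statement.

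Let $\mathbb P_r$ be the law when the observations have mean $r\langle b_t,\xi\rangle$. For $r\in[1,1+1/s]$, the squared differences between the means under $\mathbb P_r$ and $\mathbb P_1$ sum to at most $\tau/s\le1$. The Gaussian likelihood ratio therefore satisfies $\mathbb E_r(d\mathbb P_1/d\mathbb P_r)^2\le e$. By Cauchy–Schwarz, $\mathbb P_1(\mathcal E)^2\le e\,\mathbb P_r(\mathcal E)$.

Now draw $r$ independently so that $\zeta=\sqrt s\,r\xi\sim N(0,I)$. The density of $r$ is of order $\sqrt s$ on $[1,1+1/s]$. Averaging over this interval gives
$$\mathbb P_1(\mathcal E)^2\le C\sqrt s\;\mathbb P\big(|\langle y,\zeta\rangle|>4\sqrt\tau\,\|y\|\big).\tag{7}$$

In this Gaussian model the measurement vectors are $\tilde b_t=b_t/\sqrt s$. The posterior of $\zeta$ is $N(\mu_t,\Sigma_t)$, where $\mu_0=0$, $\Sigma_0=I$ and
$$\mu_t=\mu_{t-1}+v_t\epsilon_t,\qquad\Sigma_t=\Sigma_{t-1}-v_tv_t^\top,\qquad v_t=\frac{\Sigma_{t-1}\tilde b_t}{(1+\tilde b_t^\top\Sigma_{t-1}\tilde b_t)^{1/2}}.$$
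The innovations $\epsilon_t$ are conditionally standard normal. We have $\sum_tv_tv_t^\top\preceq I$ and $\sum_t\|v_t\|^2\le\tau$. So the final mean satisfies $\|\mu\|^2\le6\tau$, except with probability $e^{-\tau}$.

Given the data, $|\langle y,\zeta-\mu\rangle|\le\sqrt{2\tau}\|y\|$ except with probability $2e^{-\tau}$. Since $\sqrt6+\sqrt2<4$, the probability on the right of (7) is at most $3e^{-\tau}$. ∎

*Proof of Lemma 4.* Condition on the seed and on all paths. Let $c$ be the depth-$m$ node on this round's path in tree $\ell$. Let $y$ be the maximizer of one relaxed factor at the given call.

Apart from the rewards of earlier batches, $y$ depends on the random configuration only through
$$\text{the blocks before }\ell,\qquad\text{the spaces $X_v$ of depth at most $m-1$ in block }\ell,\qquad S_c.\tag{8}$$
Indeed, each $S_{c'}$ is determined by the spaces of the parent and siblings of $c'$, so the first two items determine the relaxed oracles of all earlier batches. The three items together determine the relaxed oracle of this round. Strictness excludes the other rounds of the batch, and the ban on replay excludes new calls to old sets.

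Suppose first that $y$ is in block $\ell$. Fix a node $u$ of depth $i\ge m$, let $v$ be its ancestor of depth $m-1$, and put $\phi=N_{m-1}/N_i$. Choose a subspace $Z$ with $X_u\subseteq Z\subseteq X_v$ as follows.

- (i) If $v$ is not the parent of $c$, take $Z=X_v$.
- (ii) If $u$ is a sibling of $c$ or descends from one, take $Z=X_v\cap S_c^\perp$.
- (iii) If $u$ is $c$ or descends from it, take $Z=S_c$.

Let $\xi=P_Z\theta/\|P_Z\theta\|$, and write $P_Zy=\langle y,\xi\rangle\xi+y'$ with $y'\in Z\cap\theta^\perp$.

*The component $y'$.* Apply an independent Haar orthogonal transformation of $Z\cap\theta^\perp$ to the configuration. This multiplies the block's Haar matrix on the right by an independent orthogonal matrix, so it preserves the law of the configuration. It fixes $\theta$ and all the data in (8), and hence it fixes $y$.

Relative to $X_u$, the direction of $y'$ is therefore uniform in $Z\cap\theta^\perp$. In all three cases this space has dimension at least $d_{m-1}/4$, while $d_i\le\phi d_{m-1}/2$. The restriction of $P_u$ to it is a contraction of rank at most $d_i$. Thus, except with probability $e^{-d_i/2}$,
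$$\|P_uy'\|\le\sqrt{8\phi}\,\|y'\|\le3\sqrt\phi\,\|P_vy\|.\tag{9}$$

*The component along $\xi$.* In cases (i) and (ii), $\|P_u\xi\|^2\le2\phi$ by construction.

In case (iii), $\|P_u\xi\|^2=n_m\phi$, and we must bound $\langle y,\xi\rangle$. Apply instead an independent Haar orthogonal transformation of all of $S_c$, and condition on the original configuration. The data (8) and the vector $\theta-P_c\theta$ are fixed, while $\xi$ is uniform on the unit sphere of $S_c$.

After subtracting their known parts and dividing by $\sigma$, the earlier rewards are observations as in Lemma 6, with $b_t=P_{S_c}a_t/(\sigma\sqrt{N_m})$. Take $s=(n_m+1)d_m$ and $\tau=d_m$. Then (4) implies
$$\sum_t\|b_t\|^2\le\frac{D^2}{4^mN_{m-1}N_m}=n_md_m^2\le\tau s .$$
So, outside an event of probability $Cde^{-d_m/2}$, (4) implies $|\langle y,\xi\rangle|\le4\|P_Zy\|/\sqrt{n_m}$.

In every case, then, $|\langle y,\xi\rangle|\,\|P_u\xi\|\le4\sqrt\phi\,\|P_vy\|$. Adding (9) gives the flatness inequality for $u$.

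If $y$ is in a later block, the argument of case (i) applies with $m=1$ and $Z$ the whole block. There are at most $L+1$ relaxed factors and at most $d$ nodes. A union bound and (2) finish the proof. ∎

## D Proofs of Theorem 1 and Corollary 1: regret lower bound

*Proof of Theorem 1.* Give the real and ideal runs the same configuration, paths, seed and variables $z_t$. Consider three events.

1. We have $|\sigma z_t|\le1/2$ for all $t$. This fails with probability at most $2/T$.
2. The contexts are balanced. Here $2R/g_\ell=T\kappa/\kappa_\ell\le T$, and $2R/(g_\ell N_j)\ge T/\sqrt D$ by (2). By the Chernoff bound, this fails with probability at most $d\exp(-T/(3\sqrt D))$.
3. In every batch of the ideal run for which (4) holds, all calls are good. By Lemma 4, this fails with probability at most $CTQd^2\exp(-d^{2/5}/2)$.

Under the hypotheses, all three hold with probability at least $1/2$. Suppose that they hold and that the real regret is less than $R$.

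We show by induction that the runs agree and that each batch $(\ell,m)$ plays only in pieces up to $\mathcal P_{\ell,m}$. If this is true before a given batch, then Lemma 3 gives (4). All calls in the batch are therefore good, and Lemma 2 extends the claim through the batch.

By Lemma 1, every round then costs at least $g_L/2$. So the regret is at least $T\kappa\gamma/2=R$, a contradiction.

Hence $\mathbb P(R_T\ge R)\ge1/2$, and by averaging this holds for some fixed configuration. Substituting $D\ge d/(2L)$ and $\kappa\ge D^{2^{-L-1}}/2$ into $R$ gives the stated bound. ∎

*Proof of Corollary 1.* For part 1, take $L=\lfloor\log_2\log_2d-2\log_2\log_2\log_2d\rfloor$. Theorem 1 applies for large $d$. The factor $d^{2^{-L-2}}\ge2^{(\log_2\log_2d)^2/4}$ exceeds every power of $\log T$, whereas $C^L$ is polylogarithmic. So more than $L(L+1)/2$ batches are needed.

For part 2, take $L=\lceil\log_2\log_2T\rceil$ in Theorem 2.

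For part 3, take $L=\lceil\sqrt{2c\log\log T}\rceil$ in Theorem 1, so that $2^{-L}=(\log d)^{-o(1)}$. ∎

## E Proof of Lemma 5: one rehearsal

The identity
$$x^\top W_Z^{-1}x=\max_{z\in Z}\big(2\langle x,z\rangle-z^\top Wz\big)\tag{10}$$
shows that $W_Z^{-1}\preceq W^{-1}$. It also shows that $W_Z^{-1}$ decreases when the quadratic form of $W$ on $Z$ increases. Moreover, $W^{-1}-W_Z^{-1}=W^{-1/2}\Pi W^{-1/2}$, where $\Pi$ is the rank-$k$ projection onto $(W^{1/2}Z)^\perp$.

Condition on $W=W_{i-1}$. Split the perturbation $\xi=\beta W^{-1/2}z_i$ into $\xi'=\beta W^{-1/2}\Pi z_i$ and the remainder $\xi''\sim N(0,\beta^2W_Z^{-1})$. Optimality and feasibility of $b_i$ give, respectively,
$$\langle b_i,\xi\rangle=h_{\mathcal A}(\theta+\xi)-h_{\mathcal A}(\theta)+\hat\Delta(b_i),$$
$$\langle b_i,2\xi''\rangle\le h_{\mathcal A}(\theta+2\xi'')-h_{\mathcal A}(\theta)+\hat\Delta(b_i).$$
Subtract the second relation from twice the first and take expectations. With $u_i=b_i^\top(W^{-1}-W_Z^{-1})b_i$, Cauchy–Schwarz and $W\succeq V$ yield
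$$2F_{\mathcal A}(\beta^2W^{-1})+\mathbb E\hat\Delta(b_i)\le F_{\mathcal A}(4\beta^2V_Z^{-1})+2\beta\sqrt{k\,\mathbb Eu_i}.\tag{11}$$

Let $\psi(W)=\log\det W-\log\det(Y^\top WY)$. Since $b_i^\top W^{-1}b_i\le1$,
$$\psi(W_i)-\psi(W_{i-1})=\log\frac{1+b_i^\top W^{-1}b_i}{1+b_i^\top W_Z^{-1}b_i}\ge\frac{u_i}2 .$$
The same determinant identity shows that $\psi$ is nondecreasing in the semidefinite order. As $W_\omega\preceq(1+\omega)V$ and $\psi(\lambda V)=\psi(V)+k\log\lambda$, we get $\sum_iu_i\le2k\Lambda$.

Averaging (11) and applying Jensen's inequality proves (6). For fresh sets, include the set in each conditional expectation. ∎

## F Proof of Theorem 2: regret analysis without replay

**Lemma 7.** *Condition on the history before phase $\ell$ of Algorithm 1, and let $V$ be the matrix at the end of the phase. Then $\mathbb EF(\beta^2V^{-1})$, and $\mathbb E\hat\Delta(a_t)$ for each round of the phase, are at most $60\cdot3^J\sqrt\Lambda\,d\sqrt T/s_\ell$.*

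*Proof.* Let $V_j$ be the matrix at the start of batch $j$. Draw one extra set $\mathcal A\sim\mathcal D$, independent of the run. For each $j$, perform on $\mathcal A$ a full rehearsal of length $\omega_j$ from $V_j$, with scale $\beta_j$ and fresh Gaussians.

Let $\varepsilon_j$ be the left side of (6) for this rehearsal, averaged also over $\mathcal A$ and the run. Each round of batch $j$ has $\mathbb E\hat\Delta(a_t)\le\varepsilon_j$. Lemma 5 with $Z=\{0\}$ gives $\varepsilon_1\le3\beta_1d\sqrt{\Lambda/(p_\ell N)}$.

Write the final matrix of the $j$th extra rehearsal as $W=V_j+X$, and let $b$ be a uniformly chosen answer from it. Given $V_j$, the vector $b$ and the $N$ actions of batch $j$ are i.i.d. Exchangeability gives
$$\mathbb E\,b^\top(V_{j+1}+bb^\top)^{-1}b\le d/(N+1).$$
Since $b^\top V_{j+1}^{-1}b\le1$, the Sherman–Morrison formula then yields
$$\mathbb E\operatorname{tr}(V_{j+1}^{-1}X)=\omega_j\,\mathbb E\,b^\top V_{j+1}^{-1}b\le2d\omega_j/N .$$

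Let $k$ be the number of eigenvalues of $V_{j+1}^{-1/2}XV_{j+1}^{-1/2}$ that exceed 1. Then $\mathbb Ek\le2d\omega_j/N$. On a subspace $Z$ of codimension $k$ we have $z^\top Xz\le z^\top V_{j+1}z$, and hence $z^\top Wz\le2z^\top V_{j+1}z$. By (10),
$$4\beta_{j+1}^2(V_{j+1})_Z^{-1}\preceq8\beta_{j+1}^2W^{-1}\preceq\beta_j^2W^{-1}.$$
Monotonicity also gives $\mathbb EF_{\mathcal A}(\beta_j^2W^{-1})\le\varepsilon_j/2$.

Apply Lemma 5 to the next extra rehearsal, conditionally on $\mathcal A$, $V_{j+1}$ and $Z$. We obtain
$$\varepsilon_{j+1}\le\frac{\varepsilon_j}2+6\beta_{j+1}d\,\frac{\omega_j}N\sqrt{\frac\Lambda{\omega_{j+1}}}\le\frac{\varepsilon_j}2+4\beta_1d\sqrt{\frac\Lambda N}.$$
For the last step, put $x=p_\ell^{2^{j-1}}$ and use $\omega_j\le Nx+1$, $\omega_{j+1}\ge\max\{Nx^2,1\}$ and $\beta_{j+1}\le\beta_1/3$.

By induction, $\varepsilon_j\le8\beta_1d\sqrt{\Lambda/(p_\ell N)}$ for all $j$. By (5), $\beta/\sqrt{p_\ell s_\ell}=22\sqrt T/s_\ell$, so this is at most the claimed bound.

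Finally, $p_\ell^{2^{J-1}}\le1/T$, so $\omega_J=1$. Therefore $\mathbb EF(\beta^2V^{-1})\le\mathbb EF(\beta^2V_J^{-1})\le\varepsilon_J$. ∎

The next lemma converts phase guarantees into regret. Its estimation step follows [11].

**Lemma 8.** *Suppose a learner runs $L$ phases and a final greedy batch, computing its centers by regularized least squares as in Algorithm 1. Suppose phase $\ell$ has at most $\bar J\lceil s_\ell\rceil$ rounds, whose actions do not depend on the rewards of that phase. Let $V=I+\sum_ta_ta_t^\top$ over the phase, and let $\beta=22s_{\ell+1}/s_\ell$.*

*If, for some $K\ge2$ and every $\ell$, both $\mathbb EF(\beta^2V^{-1})$ and the phase average of $\mathbb E\hat\Delta(a_t)$ are at most $Kd\sqrt T/s_\ell$, then*
$$\mathbb ER_T\le Kd\sqrt T\,\big(8\bar JL+2T^{2^{1-L}}\big).$$

*Proof.* Gaps are nonnegative, so we may let all phases finish, with zero noise after round $T$. Put $f=\mathbb E_{\mathcal A}h_{\mathcal A}$ and
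$$G(x)=f(\theta_\star+x)-f(\theta_\star)-\langle\mathbb E_{\mathcal A}\mathcal O(\mathcal A;\theta_\star),x\rangle,\qquad H(x)=G(x)+G(-x).$$
Both functions are convex, nonnegative and zero at the origin. Let $\nu_\ell=\theta_\ell-\theta_\star$ and $H_\ell=\mathbb EH(2\nu_\ell)$. Then $H_1\le4$.

*Regret per round.* Since $\theta_\star=2\theta_\ell-(\theta_\star+2\nu_\ell)$, the gap of any $a\in\mathcal A$ is at most
$$2\hat\Delta(a)+h_{\mathcal A}(\theta_\star)+h_{\mathcal A}(\theta_\star+2\nu_\ell)-2h_{\mathcal A}(\theta_\ell).$$
The last three terms average over $\mathcal A$ to $G(2\nu_\ell)-2G(\nu_\ell)$. So the expected gap of $a_t$ is at most $2\mathbb E\hat\Delta(a_t)+H_\ell$.

*Estimation error.* Condition on the history before phase $\ell$, and on all contexts and learner randomness of the phase. The actions and $V$ are now fixed. Later contexts and learner randomness are independent of the past, so the $\eta_t$ remain martingale differences with $|\eta_t|\le2$.

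We have $\nu_{\ell+1}=V^{-1}\sum_t\eta_ta_t-V^{-1}\theta_\star$, and so
$$H(2\nu_{\ell+1})\le\tfrac12H\Big(4V^{-1}\sum_t\eta_ta_t\Big)+\tfrac12H(4V^{-1}\theta_\star).$$
Replace the $\eta_t$, from last to first, by independent uniform $\pm2$ variables. This cannot decrease the expectation of a convex function. Since $H$ is even, we may also insert a uniform sign in the second term.

By Jensen's inequality, each uniform sign may next be replaced by $\sqrt{\pi/2}$ times a standard normal. Both arguments of $H$ then become centered Gaussians with covariance at most $32\pi V^{-1}\preceq121V^{-1}$. Thus, for $y\sim N(0,V^{-1})$,
$$\mathbb EH(2\nu_{\ell+1})\le2\,\mathbb EG(11y).$$

The sequence $s_\ell$ increases, so $\beta\ge22$. Convexity gives $G(11y)\le\frac{11}\beta\big(G(\nu_\ell+\beta y)+G(-\nu_\ell)\big)$. Also $\mathbb EG(\nu_\ell+\beta y)=F(\beta^2V^{-1})+G(\nu_\ell)$ and $H(\nu_\ell)\le H(2\nu_\ell)/2$. Removing the conditioning,
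$$H_{\ell+1}\le\frac{22}\beta\Big(\mathbb EF(\beta^2V^{-1})+\frac{H_\ell}2\Big),\qquad\text{so}\qquad s_{\ell+1}H_{\ell+1}\le Kd\sqrt T+\frac{s_\ell H_\ell}2 .$$

*Summation.* Since $s_1\le\sqrt T$, induction gives $s_\ell H_\ell\le2Kd\sqrt T$. Each phase therefore costs at most $8\bar JKd\sqrt T$. The last batch costs at most $TH_{L+1}$, and $T/s_{L+1}\le T^{2^{1-L}}$. ∎

The regret bound of Theorem 2 follows from Lemmas 7 and 8, with $\bar J=L+\lceil\log_2L\rceil+1$ and $K=60\cdot3^{\bar J}\sqrt\Lambda$. The number of batches is at most $1+\sum_{\ell\le L}(\ell+\lceil\log_2L\rceil+1)$. A round makes at most $N\le T$ calls, and only a constant number of matrices and vectors are stored. ∎

## G Proof of Theorem 3: removing either restriction

We apply Lemma 8 with $L=\lceil\log_2\log_2T\rceil$. In phase $\ell$, let $N=\lceil s_\ell\rceil$ and $\beta=22s_{\ell+1}/s_\ell$. By (5), $\beta/\sqrt N\le22\sqrt T/s_\ell$.

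*(b)* A phase is one batch. Run a rehearsal of length $N$ from $I$, with center $\theta_\ell$ and scale $\beta$. Use the current context at each step and play every answer. Lemma 5 with $Z=\{0\}$ verifies the hypothesis of Lemma 8 with $K=66\sqrt\Lambda$.

*(a)* A phase has two batches of length $N$. Put $\lambda=\log(2dT)$ and $\beta'=\sqrt{5\lambda}\,\beta$.

- In the first batch, play greedily for $\theta_\ell$ and keep the contexts.
- Between the batches, rehearse from $I$ with center $\theta_\ell$ and scale $\beta'$, using the $i$th stored context at step $i$.
- In round $i$ of the second batch, query $\theta_\ell+\beta'W_{i-1}^{-1/2}z$ with a fresh Gaussian $z$, and play the answer $a_i$.

Given the rehearsal, the $a_i$ are independent, and $a_i$ has the conditional law of $b_i$ given $W_{i-1}$. By Lemma 5, the average expected estimated gap and $\mathbb EF(\beta'^2W_N^{-1})$ are at most $3\beta'd\sqrt{\Lambda/N}$.

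For adapted bounded symmetric $d\times d$ matrices $Y_i$, Lieb's theorem gives [15]
$$\mathbb E\operatorname{tr}\exp\sum_i\big(Y_i-\log\mathbb E[e^{Y_i}\mid\text{past}]\big)\le d .$$
For $0\preceq Y\preceq I$, we have $\log\mathbb Ee^{\pm Y}\preceq(e^{\pm1}-1)\mathbb EY$. Put $\bar M=\sum_i\mathbb E[b_ib_i^\top\mid W_{i-1}]$. By Markov's inequality, except with probability $2de^{-\lambda}=1/T$,
$$\sum_ib_ib_i^\top\preceq(e-1)\bar M+\lambda I,\qquad(1-e^{-1})\bar M\preceq\sum_ia_ia_i^\top+\lambda I .$$
On this event $W_N\preceq5\lambda V$, so $F(\beta^2V^{-1})\le F(\beta'^2W_N^{-1})$. Off the event, $F(\beta^2V^{-1})\le\beta\sqrt d$. Hence Lemma 8 applies with $\bar J=2$ and $K=O(\log(dT))$. ∎
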